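\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{example}{Example}[section]
\newtheorem{claim}[example]{Claim}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{lemma}[example]{Lemma}
\newtheorem{corollary}[example]{Corollary}
\newenvironment{pf}{\noindent\emph{Proof:}}{\hfill Q.E.D.\medskip}
\newenvironment{pfclaim}{\noindent\emph{Proof of Claim:}}{\hfill{\footnotesize\textsc{q.e.d.}}\medskip}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\lb}[2]{\langle #1 \geq #2\rangle}
\newcommand{\ub}[2]{\langle #1 \leq #2\rangle}
\newcommand{\imp}{\Rightarrow}
\newcommand{\sub}{\sqsubseteq}

\begin{document}

\title{On the Finite Model Property and Decidability\\ in the Sublanguages of Fuzzy $\ALC$}
\author{Claude}
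\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuzzy Description Logics with general concept inclusions may lack the Finite Model Property (FMP). Bobillo, Bou and Straccia proved this for $\ALC$ under \L ukasiewicz and Product semantics, and asked which of its sublanguages are decidable. We classify the 32 sublanguages obtained by choosing constructors among $\sqcap,\sqcup,\neg,\forall,\exists$, for every continuous t-norm with its residual negation and dual t-conorm. Knowledge bases contain graded inclusions and concept assertions with lower and upper bounds; their degrees are t-norm products of rationals. We show that a sublanguage has the FMP with respect to witnessed models iff it has no quantifier, or it has just one quantifier and all its connectives behave as in G\"odel logic. In all other cases, unless the t-norm is the minimum, satisfiability is undecidable in finite, in witnessed and in arbitrary models. Under \L ukasiewicz and Product semantics, witnessed satisfiability turns out to be decidable exactly when the FMP holds, and undecidable even in the language with no propositional connective at all.
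\end{abstract}

\section{Introduction}

\emph{Description Logics} (DLs)~\cite{DLHandbook} are languages for stating terminological knowledge. Each one is determined by a set of concept constructors, and the usual remedy when reasoning is too hard is to give some of them up. The logics $\mathcal{EL}$ (with $\sqcap,\exists$) and $\mathcal{FL}_0$ (with $\sqcap,\forall$) arise from $\ALC$ in this way. In the crisp case, the effect of such restrictions has been studied systematically~\cite{MS13}.

A fuzzy DL depends on a second choice, that of a t-norm. Bobillo, Bou and Straccia~\cite{BBS} showed that, under the \L ukasiewicz and Product t-norms, a fuzzy $\ALC$ knowledge base with general concept inclusions (GCIs) can have a witnessed model and no finite one. Several published algorithms had relied on the opposite. Their paper closes with the problem of determining the decidability of fuzzy $\ALC$ \emph{and its sublanguages}, with unrestricted TBoxes, under these two t-norms.

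Much has been learnt since about the larger languages. Undecidability was proved for variants of Product $\ALC$ by Baader and Pe\~naloza~\cite{BP11}, and for \L ukasiewicz $\ALC$ by Cerami and Straccia~\cite{CS13}. Borgwardt, Distel and Pe\~naloza~\cite{BDP15} extended these results to large classes of continuous t-norms, for languages which add a negation or an implication to $\mathcal{EL}$, and Vidal~\cite{Vidal} obtained related results for many-valued modal logics. Under \L ukasiewicz semantics, undecidability reaches $\mathcal{EL}$ itself~\cite{BCP17}. On the other hand, G\"odel $\ALC$ is decidable, although it lacks the Finite Model Property (FMP)~\cite{BDP14}. All these undecidable languages contain at least conjunction and existential restriction.

The aim of this paper is to settle the problem of~\cite{BBS} for every choice of constructors, and to determine the extent of the FMP for every continuous t-norm. Call a sublanguage \emph{tame} if it has no quantifier, or if it has just one quantifier and each of its connectives has the same truth function as in G\"odel logic. We prove that the FMP with respect to witnessed models holds exactly for the tame sublanguages, and that all the others are undecidable unless the t-norm is the minimum. The knowledge bases are those of~\cite{BBS}, except that for a general t-norm we close the rational degrees under the t-norm. Table~\ref{tab} displays the outcome for the three basic t-norms.

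\begin{table}[htbp]
\caption{Witnessed satisfiability with GCIs. The entries ``FMP'' are decidable, and the undecidable entries lack the FMP.}
\label{tab}
\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
constructors & \L ukasiewicz & Product & G\"odel\\
\hline\hline
no quantifier & FMP & FMP & FMP\\
one quantifier, no connective & FMP & FMP & FMP\\
one quantifier, only $\neg$ & undecidable & FMP & FMP\\
one quantifier, at least $\sqcap$ or $\sqcup$ & undecidable & undecidable & FMP\\
both quantifiers & undecidable & undecidable & decidable, no FMP\\
\hline
\end{tabular}
\end{center}
\end{table}

The last row includes the language whose only constructors are $\forall$ and $\exists$. The reason is that the degree of a role enters the two quantifiers with opposite signs, which is enough to express linear arithmetic. When only one quantifier is present, this degree can be absorbed by rescaling the truth values at the successor, and this is the source of our finite models.

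Section~\ref{sec:def} fixes the languages. Section~\ref{sec:inf} deals with those which are not tame, and Section~\ref{sec:fin} with the tame ones. Section~\ref{sec:disc} comments on the consequences and on the hypotheses.

\section{Sublanguages of Fuzzy $\ALC$}
\label{sec:def}

Throughout, $\otimes$ is a continuous t-norm and $\alpha\imp\beta=\max\{\gamma:\alpha\otimes\gamma\le\beta\}$ is its residuum. We put $\ominus\alpha=\alpha\imp0$ and $\alpha\oplus\beta=1-((1-\alpha)\otimes(1-\beta))$. The t-norms $\max\{\alpha+\beta-1,0\}$, $\alpha\beta$ and $\min\{\alpha,\beta\}$ yield the \L ukasiewicz, Product and G\"odel families of~\cite{BBS}.

We use the following standard facts (see~\cite{KMP}).
\begin{itemize}
\item $\alpha\otimes(\alpha\imp\beta)=\min\{\alpha,\beta\}$. If $\alpha\le z\le\beta$ and $z$ is idempotent, then $\alpha\otimes\beta=\alpha$.
\item The non-idempotent elements form a union of disjoint open intervals, the \emph{components}; there are none iff $\otimes=\min$. Each component $(p,q)$ has a continuous, strictly decreasing \emph{generator} $f\colon[p,q]\to[0,\infty]$, with $f(q)=0$ and
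\[
f(\alpha\otimes\beta)=\min\{f(\alpha)+f(\beta),f(p)\}\qquad(\alpha,\beta\in[p,q]).
\]
Positive multiples of $f$ are again generators.
\item The t-norm has \emph{zero divisors} ($\alpha\otimes\beta=0$ for some $\alpha,\beta>0$) iff some component has $p=0$ and $f(0)<\infty$. It has none iff $\ominus$ is the G\"odel negation, which sends $0$ to $1$ and everything else to $0$.
\end{itemize}

\paragraph{\textsc{Syntax}}
For $F\subseteq\{\sqcap,\sqcup,\neg,\forall,\exists\}$, the concepts of $\LL(F)$ are built from concept names and $\top$ by those of the constructors
\[
C\sqcap D,\qquad C\sqcup D,\qquad \neg C,\qquad \forall R.C,\qquad \exists R.C
\]
which belong to $F$; here $R$ is a role name. The first three are the \emph{connectives} and the last two the \emph{quantifiers}. The full language is $\ALC$, with $\bot=\neg\top$. A primitive $\bot$ is considered in Proposition~\ref{prop:bot}.

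A \emph{knowledge base} (KB) is a finite set of axioms of the forms
\[
\lb{a:C}{\alpha},\qquad \ub{a:C}{\alpha},\qquad \lb{(a,b):R}{\alpha},\qquad \lb{C\sub D}{\alpha},
\]
where $a,b$ are individual names. The degree $\alpha$ is written as a finite $\otimes$-product of rationals in $[0,1]$. For the three basic t-norms this is simply a rational number. We abbreviate $\lb{C\sub D}{1}$ to $C\sub D$, and write $C\equiv D$ for the two inclusions.

\paragraph{\textsc{Semantics}}
An interpretation $\I$ has a non-empty domain $\Delta^\I$. It interprets individual names as elements, concept names as maps $\Delta^\I\to[0,1]$, and role names as maps $\Delta^\I\times\Delta^\I\to[0,1]$. The concept $\top$ has value $1$, the connectives $\sqcap,\sqcup,\neg$ are computed pointwise by $\otimes,\oplus,\ominus$, and
\begin{align*}
(\forall R.C)^\I(x)&=\inf_y\,\bigl(R^\I(x,y)\imp C^\I(y)\bigr),\\
(\exists R.C)^\I(x)&=\sup_y\,\bigl(R^\I(x,y)\otimes C^\I(y)\bigr).
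\end{align*}
Assertions bound the values $C^\I(a^\I)$ and $R^\I(a^\I,b^\I)$. The GCI $\lb{C\sub D}{\alpha}$ holds if $\alpha\otimes C^\I(x)\le D^\I(x)$ for all $x$. A \emph{model} of a KB satisfies all its axioms.

An interpretation is \emph{witnessed}~\cite{Hajek} if the displayed infima and suprema are always attained. This holds for finite interpretations, and also whenever each element has, for each role, at most one successor of positive degree. (A further condition is imposed in~\cite{BBS}; see Section~\ref{sec:disc}.) We say that $\LL(F)$ has the \emph{FMP} if each of its KBs with a witnessed model has a finite model.

By the facts above, $F$ is \emph{tame} for $\otimes$ iff either it contains no quantifier, or it contains exactly one and moreover
\begin{itemize}
\item if $\sqcap\in F$ or $\sqcup\in F$, then $\otimes=\min$;
\item if $\neg\in F$, then $\otimes$ has no zero divisors.
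\end{itemize}

The following two examples show what the quantifiers can do without connectives. Both are used later.

\begin{example}\label{ex:gadget}
The axioms $Y\sub\forall S.B$, \ $\exists S.B\sub X$ and $Z\sub\exists S.\top$ entail $Y\sqcap Z\sqcap Z\sub X$. Indeed, the first two give $Y^\I(x)\otimes S^\I(x,y)\otimes S^\I(x,y)\le X^\I(x)$ for all $y$, and it remains to take the supremum.
\end{example}

\begin{example}[from \cite{BDP14}]\label{ex:godel}
Let $\otimes=\min$, and consider the axioms $\ub{a:A}{1/2}$, \ $\forall R.A\sub A$ and $\exists R.\top\sub A$. They have a witnessed model on $\{2,3,\dots\}$, given by $a^\I=2$ and $A^\I(n)=R^\I(n,n+1)=1/n$, with all other role degrees $0$. They have no finite model: if $A^\I(x)<1$, then a witness $y$ for $\forall R.A$ at $x$ satisfies $A^\I(y)<R^\I(x,y)\le A^\I(x)$.
\end{example}

\section{Infinite Models and Undecidability}
\label{sec:inf}

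Measured with a generator, the counterexample of~\cite{BBS} describes a sequence of real numbers in which each term is half the previous one. We show that, when $\otimes\ne\min$, every language which is not tame can describe any bounded sequence governed by linear inequalities. We first check that such sequences can carry out computations.

A \emph{linear system} consists of a rational point $\xi_0\in[0,1]^n$ and a set $P\subseteq[0,1]^n\times[0,1]^n$ defined by a finite conjunction of non-strict linear inequalities with rational coefficients. A \emph{path} is an infinite sequence $\xi_0,\xi_1,\dots$, starting at the given point, with $(\xi_j,\xi_{j+1})\in P$ for all $j$. We call a sequence \emph{finitary} if it has only finitely many different terms.

In program verification such systems are known as linear-constraint loops~\cite{BGOW}, and simulations of counter programs by integer loops are studied in~\cite{BGM}. Here neither integrality nor disjunction is available. We use the familiar ``big-$M$'' inequalities of integer programming, together with a second copy of one counter which exposes any fractional outcome of a zero test.

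\begin{lemma}\label{lem:machine}
From a deterministic two-counter machine $M$, started with empty counters, one can compute a linear system which has a finitary path if $M$ accepts, and no path if $M$ rejects.
\end{lemma}

\begin{pf}
We first put $M$ in a form going back to Minsky~\cite{Minsky}. There are finitely many labels $\ell$, each with two successor labels $\delta(\ell),\zeta(\ell)$ and a weight $w(\ell)\in\mathbb N$. Configurations $(\ell,k,m)$, with $k,m\in\mathbb N$, evolve by
\[
(\ell,k,m)\mapsto(\delta(\ell),k-1,m+w(\ell))\ \text{ if }k>0,\qquad
(\ell,0,m)\mapsto(\zeta(\ell),m,0).
\]
A \emph{round} of $k+1$ steps leads from $(\ell,k,0)$ to some $(\ell',k',0)$. The counters $n_1,n_2$ of $M$ are stored as $k=2^{n_1}3^{n_2}$, so we start at $(\ell_0,1,0)$. Let $r\in\{2,3\}$. In one round, a label fixed by $\delta$ and of weight $r$ multiplies $k$ by $r$. A $\delta$-cycle of $r$ labels of weight $1$ preserves $k$ and lets $\zeta$ branch on $k\bmod r$. A $\delta$-cycle of $r$ labels with weights $1,0,\dots,0$ divides a multiple of $r$ by $r$. These rounds implement the instructions of $M$. The two halting labels $\mathit{acc}$ and $\mathit{rej}$ have weight $0$ and are fixed by $\delta$ and $\zeta$.

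The points of the linear system are triples $(\mathbf u,b,c)$, where $\mathbf u=((z_\ell)_\ell,x,y,t)$. The configuration $(\ell,k,m)$ is \emph{coded} by
\[
\mathbf u=(\mathbf 1_\ell,\,2^{-k},\,2^{-m},\,8^{-m}),\qquad c=8^{-k},\qquad
b=\begin{cases}1&\text{if }k=0,\\0&\text{if }k>0,\end{cases}
\]
where $\mathbf 1_\ell$ is a unit vector. The initial point is the code of $(\ell_0,1,0)$. Define the affine maps
\[
N_\ell(\mathbf u)=(\mathbf 1_{\delta(\ell)},\,2x,\,2^{-w(\ell)}y,\,8^{-w(\ell)}t),\qquad
Z_\ell(\mathbf u)=(\mathbf 1_{\zeta(\ell)},\,y,\,1,\,1).
\]
With primes for the next point and $\|\cdot\|$ for the maximum norm, $P$ is given by
\begin{align}
\|\mathbf u'-N_\ell(\mathbf u)\|&\le2(1-z_\ell)+2b&&\text{for all }\ell,\label{l1}\\
\|\mathbf u'-Z_\ell(\mathbf u)\|&\le2(1-z_\ell)+2(1-b)&&\text{for all }\ell,\label{l2}\\
2x-1&\le b\le c,\label{l3}\\
c'&\le8(c-b)+\min\{b,t\},\label{l4}\\
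z_{\mathit{rej}}&=0.\label{l5}
\end{align}
Each line is a conjunction of linear inequalities.

Codes of consecutive configurations satisfy (\ref{l1}) and (\ref{l2}): the left side is $0$ for the current label and the rule applied, and in all other instances the left side is at most $2$ and the right side at least $2$. They also satisfy (\ref{l3}) and (\ref{l4}), since $x\le1/2$ and $c'=8c$ when $k>0$, while $x=c=1$ and $c'=t$ when $k=0$. If $M$ accepts, the computation avoids $\mathit{rej}$ and eventually stays at $(\mathit{acc},0,0)$. Its codes then form a finitary path.

Say that a point \emph{represents} $(\ell,k,m)$ if its part $\mathbf u$ is as in the code and $c\le8^{-k}$.

\begin{claim}
If a point of a path represents the configuration $(\ell,k,0)$, then the point $k+1$ steps later represents the configuration at the end of the round.
\end{claim}

\begin{pfclaim}
Number these points $0,\dots,k+1$, and let $\hat{\mathbf u}_j$ be the part $\mathbf u$ of the code of the configuration reached after $j$ steps. For $j\le k$ put
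\[
\varepsilon_j=\|\mathbf u_j-\hat{\mathbf u}_j\|,\qquad D_j=8^{j-k}-c_j.
\]
Then $\varepsilon_0=0\le D_0$. Let $j<k$, and apply (\ref{l1}) to the true label $\ell$ at step $j$. Since $1-z_\ell\le\varepsilon_j$ and $N_\ell$ is $2$-Lipschitz, we get $\varepsilon_{j+1}\le4\varepsilon_j+2b_j$. By (\ref{l4}), $D_{j+1}\ge8D_j+7b_j$. Hence $D_j\ge3\varepsilon_j$ for all $j\le k$, by induction. At step $k$ the true value of $x$ is $1$, so (\ref{l3}) gives
\[
1-2\varepsilon_k\le2x_k-1\le b_k\le c_k\le1-3\varepsilon_k.
\]
Therefore $\varepsilon_k=0$ and $b_k=c_k=1$. Now (\ref{l2}) gives $\mathbf u_{k+1}=\hat{\mathbf u}_{k+1}$, and (\ref{l4}) gives $c_{k+1}\le t_k$, which is the required bound.
\end{pfclaim}

So every path represents the configurations at the ends of all rounds. If $M$ rejects, this contradicts (\ref{l5}).
\end{pf}

Next we simplify the inequalities. An \emph{averaging system} $\Sigma$ consists of a finite set $V$ of variables, arranged in complementary pairs $v,\bar v$; two distinguished variables $e,i$; a set $L\subseteq V^3$; and a set $T\subseteq V^2$ which contains $(e,e)$ and is closed under $(u,v)\mapsto(\bar u,\bar v)$. A \emph{state} is a map $s\colon V\to[0,1]$ such that
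\[
s(e)=1,\qquad s(v)+s(\bar v)=1\ \ (v\in V),\qquad 2s(w)\le s(u)+s(v)\ \ ((u,v,w)\in L).
\]
A state $s'$ \emph{follows} a state $s$ if $s'(u)=s(v)$ for all $(u,v)\in T$. A \emph{run} is an infinite sequence of states $s_0,s_1,\dots$, each following the previous one, with $s_0(i)=1$. Closure under complements has the following consequence for states $s,s'$.
\begin{itemize}
\item[($*$)] If $s'(u)\ge s(v)$ for all $(u,v)\in T$, or $s'(u)\le s(v)$ for all $(u,v)\in T$, then $s'$ follows $s$.
\end{itemize}

\begin{lemma}\label{lem:normal}
From a linear system one can compute an averaging system which has a run iff the former has a path, and a finitary run iff the former has a finitary path.
\end{lemma}

\begin{pf}
Take variables $e,i,u_1,\dots,u_n,v_1,\dots,v_n$. Consider the inequalities of $P$, with the $u_j$ as current and the $v_j$ as next point, and the inequalities saying that $(u_1,\dots,u_n)$ is within distance $1-i$ of $\xi_0$ in the maximum norm. Clear denominators, move negative terms across, and write $e$ for $1$. Each inequality then compares two sums of variables. Pad both with copies of $\bar e$, so that they have the same length and this is a power of two.

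The averages of the two sums can be computed by repeated pairwise averaging, with a new variable for each intermediate result. The equation $w=(u+v)/2$ is expressed by the triples $(u,v,w)$ and $(\bar u,\bar v,\bar w)$, and a final comparison $w\le u$ by $(u,u,w)$. Let $T$ consist of $(e,e)$, the pairs $(u_j,v_j)$, and their complements.

The values of the $u_j$ along a run form a path. Conversely, a path determines a run if we set $i=1$ at the first step and $i=0$ afterwards. Both translations send finitary sequences to finitary sequences.
\end{pf}

We say that a KB $\KB$ \emph{encodes} $\Sigma$ if the following hold.
\begin{description}
\item[E1:] If $\KB$ has a model, then $\Sigma$ has a run. If $\KB$ has a finite model, then $\Sigma$ has a finitary run.
\item[E2:] If $\Sigma$ has a run, then $\KB$ has a witnessed model. If $\Sigma$ has a finitary run, then $\KB$ has a finite model.
\end{description}
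In proofs of E2, $X$ denotes the set of states occurring in the given run $s_0,s_1,\dots$, and $\nu\colon X\to X$ is a map such that $\nu(s)$ follows $s$. Role degrees which are not mentioned are $0$.

From here to the end of the section we assume $\otimes\ne\min$. Fix a component $(p,q)$ with generator $f$, and put $\lambda=f(p)$. If there are zero divisors, choose the component with $p=0$, so that $\lambda<\infty$. Fix also a rational $\gamma\in(p,q)$ with $2f(\gamma)<\lambda$. These choices depend only on the t-norm.

The \emph{cost} $|\alpha|$ of a degree $\alpha$ is $f(\alpha)$ if $\alpha\in[p,q]$, is $\lambda$ if $\alpha<p$, and is $0$ if $\alpha>q$. It is a continuous non-increasing map from $[0,1]$ to $[0,\infty]$. Writing $c^+=\max\{c,0\}$, we have
\begin{equation}\label{cost}
|\alpha\otimes\beta|=\min\{|\alpha|+|\beta|,\lambda\},\qquad
|\alpha\imp\beta|=(|\beta|-|\alpha|)^+ .
\end{equation}
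The first identity always holds, and the second holds when $\beta\ge p$ and $|\beta|<\infty$. Both follow from the description of components by distinguishing the positions of $\alpha,\beta$ relative to $p,q$. Consequently,
\begin{equation}\label{quant}
\begin{aligned}
|(\exists R.C)^\I(x)|&=\inf_y\,\min\{|R^\I(x,y)|+|C^\I(y)|,\lambda\},\\
|(\forall R.C)^\I(x)|&=\sup_y\,\bigl(|C^\I(y)|-|R^\I(x,y)|\bigr)^+,
\end{aligned}
\end{equation}
where the second line needs the same proviso on the values of $C$.

In the other direction, let $d(0)=1$ and $d(c)=f^{-1}(c)$ for $0<c<\lambda$. The map $d$ is strictly decreasing, and
\begin{equation}\label{dec}
d(c)\otimes d(c')=d(c+c')\ \text{ if }c+c'<\lambda,\qquad d(c)\imp d(c')=d((c'-c)^+).
\end{equation}

We begin with the language without connectives.

\begin{proposition}\label{prop:free}
From an averaging system one can compute a KB in $\LL(\{\forall,\exists\})$ which encodes it.
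\end{proposition}

\begin{pf}
Scale $f$ so that $f(\gamma)=1/2$. Then $\lambda>1$, and $\eta=\gamma\otimes\gamma$ equals $d(1)$. Add to $V$ new variables $v^*$ and $v^{**}=(v^*)^*$ for each $v\in V$, obtaining $W=V\cup V^*\cup V^{**}$. We use a concept name $A_v$ for each $v\in W$, a concept name $H$, and a role name $R$.

For $u,v,w\in W$ we define two groups of axioms, the first being that of Example~\ref{ex:gadget}. Each group has its own new role name $S$ and its own new concept name $B$.
\[
\begin{array}{llll}
G^+(u,v,w):& A_v\sub\forall S.B,&\exists S.B\sub A_u,& A_w\sub\exists S.\top;\\[2pt]
G^-(u,v,w):& A_v\sub\forall S.B,&\exists S.B\sub A_u,& \forall S.H\sub A_w.
\end{array}
\]
To these groups we attach the following inequalities on vectors $\kappa\in[0,1]^W$:
\begin{equation}\label{gad}
G^+:\ \kappa(u)\le\kappa(v)+2\kappa(w),\qquad G^-:\ \kappa(u)\le\kappa(v)+1-2\kappa(w).
\end{equation}
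The KB consists of
\begin{enumerate}
\item[(a)] $\lb{\top\sub A}{\eta}$ for every concept name $A$ used, $\lb{\top\sub H}{\gamma}$, and $\top\sub A_{\bar e}$;
\item[(b)] $\ub{a:A_e}{\eta}$ and $\lb{a:A_{\bar\imath}}{1}$;
\item[(c)] $\top\sub\exists R.\top$, and $\exists R.A_u\sub A_v$ for $(u,v)\in T$;
\item[(d)] $G^+(e,v,v^*)$ and $G^-(v,\bar e,v^*)$ for $v\in V\cup V^*$;
\item[(e)] $G^-(e,\bar v,v^*)$ and $G^+(\bar v,\bar e,v^*)$ for $v\in V$;
\item[(f)] $G^-(w,(\bar u)^*,(\bar v)^{**})$ for $(u,v,w)\in L$.
\end{enumerate}

Suppose that $\kappa(e)=1$ and $\kappa(\bar e)=0$. The inequalities attached to (d) say that $\kappa(v^*)=(1-\kappa(v))/2$. Given this, those attached to (e) say that $\kappa(v)+\kappa(\bar v)=1$. Given both, those attached to (f) say that $\kappa(w)\le\kappa(u)/2+\kappa(v)/2$. So the solutions with $\kappa(e)=1$ and $\kappa(\bar e)=0$ are exactly the states, extended to $W$ by the rule for $v^*$. We identify each state with this extension.

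\emph{Proof of E1.} Let $\I$ be a model, and put $\kappa_x(v)=|A_v^\I(x)|$. By (a), all concept names have cost at most $1$, so (\ref{quant}) applies to all the axioms; also $\kappa_x(\bar e)=0$. Recall that $C\sub D$ implies $|D^\I(x)|\le|C^\I(x)|$.

\begin{claim}
For every $x\in\Delta^\I$, the vector $\kappa_x$ satisfies the inequality (\ref{gad}) of every group in the KB.
\end{claim}

\begin{pfclaim}
Given $y$, put $r=|S^\I(x,y)|$ and $b=|B^\I(y)|$. The first two axioms of the group give $b\le\kappa_x(v)+r$ and $\kappa_x(u)\le r+b$. Hence
\[
\kappa_x(u)\le\kappa_x(v)+2\rho,\qquad\text{where }\rho=\inf_y|S^\I(x,y)|.
\]
The third axiom of $G^+$ gives $\rho\le\kappa_x(w)$, as needed. The third axiom of $G^-$ gives $\kappa_x(w)\le(1/2-\rho)^+$, because $H$ has cost at most $1/2$. If $\kappa_x(w)>0$, it follows that $2\rho\le1-2\kappa_x(w)$. If $\kappa_x(w)=0$, the inequality of $G^-$ holds because $\kappa_x(u)\le1$.
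\end{pfclaim}

Let $\Omega$ be the closure of $\{\kappa_x:x\in\Delta^\I\}$ in $[0,1]^W$. The inequalities pass to limits, so every $\kappa\in\Omega$ with $\kappa(e)=1$ is a state. By (b), $\kappa_{a^\I}$ is a state whose value at $i$ is $1$.

Let $\kappa\in\Omega$ be a state, and take $x_n$ with $\kappa_{x_n}\to\kappa$. By (c) there are $y_n$ with $|R^\I(x_n,y_n)|\to0$, and
\[
\kappa_{x_n}(v)\le|R^\I(x_n,y_n)|+\kappa_{y_n}(u)\qquad((u,v)\in T).
\]
A subsequence of $\kappa_{y_n}$ converges to some $\kappa'\in\Omega$, and $\kappa'(u)\ge\kappa(v)$ for $(u,v)\in T$. As $(e,e)\in T$, the vector $\kappa'$ is a state, and it follows $\kappa$ by ($*$). Iterating, we obtain a run inside $\Omega$. If $\I$ is finite, so is $\Omega$.

\emph{Proof of E2.} Take the domain $X\times X$, with $a^\I=(s_0,s_0)$ and
\[
A_v^\I(s,s')=d(s(v)),\qquad H^\I(s,s')=\gamma,\qquad R^\I\bigl((s,s'),(\nu(s),\nu(s))\bigr)=1.
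\]
For a group with arguments $(u,v,w)$, put $r_s=(s(u)-s(v))^+/2$ and $b_s=(s(u)+s(v))/2$, and interpret its two names by
\[
B^\I(s,s')=d(b_{s'}),\qquad S^\I\bigl((s,s'),(s,s)\bigr)=d(r_s).
\]
Axioms (a)--(c) hold by construction. We have $b_s-r_s\le s(v)$ and $s(u)\le r_s+b_s\le1$, so the first two axioms of each group hold by (\ref{dec}). For $G^+$, the inequality (\ref{gad}) gives $r_s\le s(w)$, which is the third axiom. For $G^-$, the variable $w$ is starred, so $s(w)\le1/2$. Together with (\ref{gad}) this gives $s(w)\le1/2-r_s$, which again is the third axiom.

Each element has at most one successor of positive degree for each role, so the model is witnessed. It is finite if $X$ is.
\end{pf}

\begin{corollary}\label{cor:neg}
If $\otimes$ has zero divisors, Proposition~\ref{prop:free} also holds for $\LL(\{\neg,\exists\})$ and for $\LL(\{\neg,\forall\})$.
\end{corollary}

\begin{pf}
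Here $p=0$ and $\lambda<\infty$, so (\ref{cost}) and (\ref{quant}) hold without proviso, and $|{\ominus}\alpha|=\lambda-|\alpha|$. Hence $\forall S.C$ and $\neg\exists S.\neg C$ always have the same cost, and so do $\exists S.C$ and $\neg\forall S.\neg C$. Use one of these replacements to remove a quantifier from the KB above.

The proof of E1 used only costs, so it still applies. In the model built for E2, all values lie in $[0,q)\cup\{1\}$. This set is closed under $\otimes$, $\imp$ and $\ominus$, and the cost is injective on it. So the replacement changes no value in that model.
\end{pf}

We now turn to one quantifier with one binary connective. Conjunctions on the right of GCIs are already used in~\cite{BCP17} to make up for missing connectives. Below they provide complements, so that transferring bounds in one direction is enough.

\begin{proposition}\label{prop:bin}
Let $\circ\in\{\sqcap,\sqcup\}$ and $Q\in\{\forall,\exists\}$. From an averaging system one can compute a KB in $\LL(\{\circ,Q\})$, with a single role name, which encodes it.
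\end{proposition}

\begin{pf}
This time scale $f$ so that $f(\gamma)=1$; then $\lambda>2$. We also write $\circ$ for the truth function of the connective. Define a degree $\eta<1$ and two maps $g,\hat g$ by
\[
\begin{array}{llll}
\text{for }\sqcap:&\eta=\gamma,& g(\alpha)=1-|\alpha|,&\hat g(c)=d(1-c);\\[2pt]
\text{for }\sqcup:&\eta=1-\gamma,& g(\alpha)=|1-\alpha|,&\hat g(c)=1-d(c).
\end{array}
\]
Here $\alpha,c\in[0,1]$, and the bars still denote cost. In both cases $g$ is non-decreasing, the degree $\omega=\hat g(1)$ is rational, and $g(\omega)=1$. From (\ref{cost}) and (\ref{dec}) we obtain:
\begin{description}
\item[P1:] if $\alpha\circ\beta=\eta$, then $g(\alpha),g(\beta)\in[0,1]$ and $g(\alpha)+g(\beta)=1$;
\item[P2:] if $g(\alpha),g(\beta),g(\chi)\in[0,1]$ and $\chi\circ\chi\le\alpha\circ\beta$, then $2g(\chi)\le g(\alpha)+g(\beta)$;
\item[P3:] $\hat g(c)\circ\hat g(c')$ is an increasing function of $c+c'$, with value $\eta$ when $c+c'=1$.
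\end{description}
The KB uses concept names $E$ and $A_v$ ($v\in V$), and consists of
\begin{enumerate}
\item[(a)] $\ub{a:E}{\eta}$, \ $\lb{a:A_i}{\omega}$, \ $\lb{\top\sub E}{\eta}$ and $\lb{\top\sub A_e}{\omega}$;
\item[(b)] $A_v\circ A_{\bar v}\equiv E$ for $v\in V$, and $A_w\circ A_w\sub A_u\circ A_v$ for $(u,v,w)\in L$;
\item[(c)] if $Q=\exists$: \ $\top\sub\exists R.\top$, \ $\exists R.E\sub E$, and $\exists R.A_u\sub A_v$ for $(u,v)\in T$;\\
if $Q=\forall$: \ $\forall R.E\sub E$, and $A_v\sub\forall R.A_u$ for $(u,v)\in T$.
\end{enumerate}

\emph{Proof of E1.} Let $\I$ be a model. Let $t_x$ be the vector of values of these concept names at $x$, and let $\Omega$ be the closure of the set of all $t_x$. The GCIs in (a) and (b) hold throughout $\Omega$, by continuity. Call $t\in\Omega$ \emph{good} if $t(E)=\eta$. By P1 and P2, a good $t$ yields a state $s_t(v)=g(t(A_v))$. The vector of $a^\I$ is good, and its state has value $1$ at $i$. It suffices to find, for each good $t$, a good $t'$ such that $s_{t'}$ follows $s_t$. Take $x_n$ with $t_{x_n}\to t$.
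\begin{itemize}
\item Case $Q=\exists$. Choose $y_n$ with $R^\I(x_n,y_n)\to1$, and pass to a subsequence along which $t_{y_n}$ converges to some $t'$. By (c), $t'(E)\le\eta$ and $t'(A_u)\le t(A_v)$ for $(u,v)\in T$. So $t'$ is good, and ($*$) applies.

\item Case $Q=\forall$. Choose $y_n$ such that, with $r_n=R^\I(x_n,y_n)$,
\[
\beta_n:=\bigl(r_n\imp E^\I(y_n)\bigr)\le E^\I(x_n)+1/n.
\]
Pass to a subsequence with $r_n\to r$ and $t_{y_n}\to t'$. Since $\eta\le E^\I(y_n)\le\beta_n$, both $E^\I(y_n)$ and $\beta_n$ tend to $\eta$. So $t'$ is good. For large $n$ we have $\beta_n<1$, hence $r_n>E^\I(y_n)$ and $r_n\otimes\beta_n=E^\I(y_n)$. In the limit, $r\otimes\eta=\eta$.

It follows that $g(r\otimes t(A_v))=g(t(A_v))$ for all $v$. For $\sqcap$, this is because (\ref{cost}) forces $|r|=0$. For $\sqcup$, we have $t(A_v)\le\eta$ by (b), so $t(A_v)=\eta\otimes(\eta\imp t(A_v))$, and multiplying by $r$ leaves this unchanged. By (c), $r\otimes t(A_v)\le t'(A_u)$ for $(u,v)\in T$. Thus $s_{t'}(u)\ge s_t(v)$, and ($*$) applies.
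\end{itemize}
As before, the run is finitary if $\I$ is finite.

\emph{Proof of E2.} Take the domain $X$, with $a^\I=s_0$, $E^\I(s)=\eta$, $A_v^\I(s)=\hat g(s(v))$ and $R^\I(s,\nu(s))=1$. Axioms (a) are immediate, (b) holds by P3, and (c) holds because $(QR.C)^\I(s)=C^\I(\nu(s))$. The model is witnessed, and it is finite if $X$ is.
\end{pf}

\begin{theorem}\label{thm:neg}
Let $\otimes\ne\min$ be a continuous t-norm, and suppose that $F$ is not tame for $\otimes$.
\begin{enumerate}
\item $\LL(F)$ does not have the FMP.
\item No decidable set of $\LL(F)$ KBs contains all those with a finite model and excludes all those with no model. Hence satisfiability is undecidable in every class of interpretations which includes the finite ones.
\end{enumerate}
\end{theorem}

\begin{pf}
Either $F$ contains both quantifiers; or it contains a quantifier and a binary connective; or it contains a quantifier and $\neg$, and $\otimes$ has zero divisors. By Lemma~\ref{lem:normal}, together with Proposition~\ref{prop:free}, Proposition~\ref{prop:bin} or Corollary~\ref{cor:neg} respectively, every linear system can be effectively encoded in $\LL(F)$.

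The system $\xi=2\xi'$ with $\xi_0=1$ has exactly one path, and it is not finitary. So its KB has a witnessed model and no finite model.

For the second item, apply the encoding to the system of Lemma~\ref{lem:machine}. The KB has a finite model if $M$ accepts, and no model if $M$ rejects. The accepting and the rejecting two-counter machines are recursively inseparable.
\end{pf}

\section{Finite Models in the Tame Sublanguages}
\label{sec:fin}

In this section $\otimes$ is again any continuous t-norm. We build finite models by a filtration, for which the truth values must first be rounded to a finite set. The rounding preserves $\otimes$ only up to an inequality.

\begin{lemma}\label{lem:round}
For every finite $\Theta\subseteq[0,1]$ there is a non-decreasing map $h\colon[0,1]\to[0,1]$ with finite image which fixes each member of $\Theta\cup\{0,1\}$ and satisfies
\begin{equation}\label{lax}
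h(\alpha)\otimes h(\beta)\le h(\alpha\otimes\beta).
\end{equation}
If $\otimes$ has no zero divisors, then moreover $h(\alpha)>0$ for all $\alpha>0$.
\end{lemma}

\begin{pf}
Add to $\Theta$ the numbers $0,1$ and the endpoints of the components which meet $\Theta$. Let $N$ be the set of finite $\otimes$-products of members of $\Theta$. A \emph{block} is an open interval $(z,z')$ between two consecutive idempotent members of $\Theta$. Call it \emph{strict} if it is closed under $\otimes$.

A block disjoint from $\Theta$ is disjoint from $N$. Any other block is a component, and the members of $N$ in it are products of members of $\Theta\cap(z,z')$. Applying the generator $f$, we see that $N\cap[\alpha,z')$ is finite for each $\alpha>z$, and that $N\cap(z,z')$ is finite if $f(z)<\infty$. If $f(z)=\infty$, the block is strict.

In particular, $\mu(\alpha)=\max\{\beta\in N:\beta\le\alpha\}$ exists for every $\alpha$. Since $N$ is closed under $\otimes$, the map $\mu$ satisfies (\ref{lax}). For $\alpha$ in a strict block $(z,z')$ put $h(\alpha)=\max\{\mu(\alpha),\theta\}$, where $\theta$ is the least member of $\Theta$ greater than $z$. Elsewhere put $h=\mu$. Then $h$ is non-decreasing, fixes $\Theta$, and has finite image.

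To check (\ref{lax}), let $\alpha\le\beta$. If $[\alpha,\beta]$ contains an idempotent, then $\alpha\otimes\beta=\alpha$ and the inequality is trivial. Otherwise $\alpha,\beta$ lie in one block $(z,z')$. If it is not strict, then $h=\mu$ on $[z,z')$. If it is strict, then
\[
h(\alpha)\otimes h(\beta)\le\max\{\mu(\alpha)\otimes\mu(\beta),\theta\}\le h(\alpha\otimes\beta).
\]
Finally, without zero divisors the lowest block is strict, which gives the last assertion.
\end{pf}

Since (\ref{lax}) is only an inequality, rounding a model may destroy its witnesses. We avoid this by adding rescaled copies of all elements. Among them, an existential restriction has a witness at which the concept has degree $1$, and a universal restriction has a witness for which the role has degree $1$. Such witnesses survive the rounding.

\begin{proposition}\label{prop:fmp}
If $F$ is tame for $\otimes$, then $\LL(F)$ has the FMP.
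\end{proposition}

\begin{pf}
Let $\I$ be a witnessed model of $\KB$. If $F$ has no quantifier, restrict $\I$ to the individuals named in $\KB$, or to any one element if there are none. So suppose that $F$ has exactly one quantifier $Q$.

Let $\Gamma$ be the set of subconcepts of $\KB$, and take $h$ from Lemma~\ref{lem:round} for the set of degrees in $\KB$. Let $U=[0,1]$ if $\otimes$ has zero divisors, and $U=(0,1]$ otherwise. For $x\in\Delta^\I$ and $\sigma\in U$, define the \emph{type}
\[
t_{x,\sigma}(C)=h\bigl(\sigma\imp C^\I(x)\bigr)\qquad(C\in\Gamma).
\]
There are finitely many types. They form the domain of an interpretation $\J$, with $a^\J=t_{a^\I,1}$ and $A^\J(t)=t(A)$ for concept names $A\in\Gamma$. Let $R^\J(t,t')$ be the largest $r\in[0,1]$ such that
\begin{equation}\label{role}
\begin{array}{lll}
r\otimes t'(D)\le t(\exists R.D)&\text{for all }\exists R.D\in\Gamma,&\text{if }Q=\exists;\\[2pt]
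r\otimes t(\forall R.D)\le t'(D)&\text{for all }\forall R.D\in\Gamma,&\text{if }Q=\forall.
\end{array}
\end{equation}
For $\rho=R^\I(x,y)$, residuation gives
\begin{align*}
\bigl(\sigma\imp(\rho\otimes\tau)\bigr)\otimes\bigl(\tau\imp D^\I(y)\bigr)&\le\sigma\imp(\exists R.D)^\I(x),\\
\bigl(\tau\imp(\rho\otimes\sigma)\bigr)\otimes\bigl(\sigma\imp(\forall R.D)^\I(x)\bigr)&\le\tau\imp D^\I(y).
\end{align*}
Applying $h$ and using (\ref{lax}), we obtain for $\sigma,\tau\in U$
\begin{equation}\label{edge}
R^\J(t_{x,\sigma},t_{y,\tau})\ge
\begin{cases}
h(\sigma\imp(\rho\otimes\tau))&\text{if }Q=\exists,\\
h(\tau\imp(\rho\otimes\sigma))&\text{if }Q=\forall.
\end{cases}
\end{equation}

\begin{claim}
$C^\J(t)=t(C)$ for every $C\in\Gamma$ and every type $t$.
\end{claim}

\begin{pfclaim}
We use induction on $C$. Let $t=t_{x,\sigma}$. The map $\alpha\mapsto h(\sigma\imp\alpha)$ is non-decreasing and fixes $1$, so it preserves $\top$, $\min$ and $\max$. Without zero divisors it sends $0$ to $0$ and positive numbers to positive numbers, so it also preserves the G\"odel negation. As $F$ is tame, this covers all its connectives.
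\begin{itemize}
\item Let $C=\exists R.D$. By (\ref{role}), $C^\J(t)\le t(C)$. Let $y$ witness $C$ at $x$, and put $\tau=D^\I(y)$. If $\tau\in U$, then $t_{y,\tau}(D)=1$, and (\ref{edge}) gives $R^\J(t,t_{y,\tau})\ge t(C)$. So equality holds. If $\tau\notin U$, then $C^\I(x)=0$ and there are no zero divisors, so $t(C)=0$.

\item Let $C=\forall R.D$. By (\ref{role}), $C^\J(t)\ge t(C)$. Let $y$ witness $C$ at $x$, and put $\tau=R^\I(x,y)\otimes\sigma$, so that $\sigma\imp C^\I(x)=\tau\imp D^\I(y)$. If $\tau\in U$, then $t_{y,\tau}(D)=t(C)$, and (\ref{edge}) gives $R^\J(t,t_{y,\tau})=1$. So equality holds. If $\tau\notin U$, then $\tau=0$ and $t(C)=1$.
\end{itemize}
This completes the induction.
\end{pfclaim}

By the claim, $C^\J(a^\J)=h(C^\I(a^\I))$. By (\ref{edge}), $R^\J(a^\J,b^\J)\ge h(R^\I(a^\I,b^\I))$. Since $h$ is non-decreasing and fixes the degrees of $\KB$, the assertions hold in $\J$. For a GCI $\lb{C\sub D}{\alpha}$ of $\KB$, we have $\alpha\otimes(\sigma\imp C^\I(x))\le\sigma\imp D^\I(x)$. Then (\ref{lax}) gives $\alpha\otimes t_{x,\sigma}(C)\le t_{x,\sigma}(D)$. So $\J$ is a finite model of $\KB$.
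\end{pf}

The grammar of~\cite{BBS} has $\bot$ as a primitive concept. For the three basic t-norms this makes no difference.

\begin{proposition}\label{prop:bot}
If $\otimes$ has no zero divisors or is the \L ukasiewicz t-norm, then Proposition~\ref{prop:fmp} remains true when $\bot$ is added to $\LL(F)$.
\end{proposition}

\begin{pf}
The case without quantifiers is unchanged. Without zero divisors, the types above already satisfy $t(\bot)=0$. There remains the \L ukasiewicz t-norm with $F=\{Q\}$.

Choose $n$ so that all degrees of $\KB$ are multiples of $1/n$, and let $\lfloor\cdot\rfloor$ denote rounding down to such a multiple. We now use the types
\[
t_{x,\sigma}(C)=\lfloor C^\I(x)+\sigma\rfloor\qquad(0\le\sigma<1/n),
\]
with $a^\J=t_{a^\I,0}$ and with roles defined by (\ref{role}). These types give $\top$ and $\bot$ their correct values.

Given $x,\sigma,y$, let $\rho=R^\I(x,y)$. Write $\rho+\sigma=r+\tau$ if $Q=\exists$, and $\rho-\sigma=r-\tau$ if $Q=\forall$, where $r\in[0,1]$ is a multiple of $1/n$ and $0\le\tau<1/n$. For all $D\in\Gamma$ we then have, respectively,
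\[
r\otimes t_{y,\tau}(D)=\lfloor(\rho\otimes D^\I(y))+\sigma\rfloor,\qquad
r\imp t_{y,\tau}(D)=\lfloor(\rho\imp D^\I(y))+\sigma\rfloor.
\]
Hence $R^\J(t_{x,\sigma},t_{y,\tau})\ge r$. If $y$ witnesses $QR.D$ at $x$, the right side is $t_{x,\sigma}(QR.D)$. Together with (\ref{role}), this proves $C^\J(t)=t(C)$ by induction.

Finally, if $\alpha$ is a multiple of $1/n$, then $\alpha\otimes\beta\le\beta'$ implies $\alpha\otimes\lfloor\beta+\sigma\rfloor\le\lfloor\beta'+\sigma\rfloor$. This gives the GCIs. With $\sigma=0$, it also shows that the degree of a role assertion satisfies (\ref{role}), which gives the role assertions. The concept assertions hold because rounding is monotone and fixes their degrees.
\end{pf}

\begin{theorem}\label{thm:main}
Let $\otimes$ be a continuous t-norm and $F\subseteq\{\sqcap,\sqcup,\neg,\forall,\exists\}$.
\begin{enumerate}
\item $\LL(F)$ has the FMP with respect to witnessed models iff $F$ is tame for $\otimes$.
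\item Under \L ukasiewicz and under Product semantics, with or without a primitive $\bot$, the following are equivalent:
\begin{itemize}
\item $\LL(F)$ has the FMP;
\item witnessed satisfiability of $\LL(F)$ KBs is decidable;
\item finite satisfiability of $\LL(F)$ KBs is decidable;
\item $F$ has no quantifier, or $F$ is $\{\forall\}$ or $\{\exists\}$, or the semantics is Product and $F$ is $\{\neg,\forall\}$ or $\{\neg,\exists\}$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{pf}
Tame languages have the FMP by Proposition~\ref{prop:fmp}. If $F$ is not tame and $\otimes\ne\min$, Theorem~\ref{thm:neg} applies. If $F$ is not tame and $\otimes=\min$, then $F$ contains both quantifiers and Example~\ref{ex:godel} applies. This proves the first item.

The last condition of the second item spells out tameness. If it fails, the other three fail by Theorem~\ref{thm:neg}. If it holds, Propositions~\ref{prop:fmp} and~\ref{prop:bot} give the FMP, with a computable bound on the size of the model. This is clear when there is no quantifier. Otherwise, under \L ukasiewicz semantics the entries of a type are multiples of $1/n$. Under Product semantics each non-zero entry is a product of degrees of $\KB$ which is at least $\theta$, where $\theta$ is the least positive number among these degrees and $1$; such products can be listed. Existence of a model of a given finite size is expressed by a first-order sentence over the real field, and so is decidable~\cite{Tarski}.
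\end{pf}

\section{Discussion}
\label{sec:disc}

Our first remark concerns reasoning algorithms. The procedures examined in~\cite{BBS} were saved there by restricting the TBox to be acyclic or unfoldable. One might have hoped to keep arbitrary GCIs and restrict the constructors instead. By Theorem~\ref{thm:main}, under \L ukasiewicz and Product semantics this works only for languages which cannot combine a quantifier with a binary connective or with the other quantifier. In the remaining languages no blocking condition yields a decision procedure. There is not even a computable bound on the size of the smallest finite model of a finitely satisfiable KB, since such a bound would make finite satisfiability decidable.

Our second remark concerns the hypotheses.
\begin{itemize}
\item The witnessed models of~\cite{BBS} must also attain $\inf_x(C^\I(x)\imp D^\I(x))$ for all $C,D$. This class lies between the finite models and our witnessed models. So Theorem~\ref{thm:neg}(2) and Propositions~\ref{prop:fmp} and~\ref{prop:bot} apply to it, and the lists of decidable sublanguages under \L ukasiewicz and Product semantics are the same. Our statements that the FMP \emph{fails} refer to the definition in Section~\ref{sec:def}.

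\item Each KB in Section~\ref{sec:inf} has one individual name and a single assertion with an upper bound. Without upper bounds, $\neg$ and $\bot$, every KB has the one-element model in which all degrees are $1$. Likewise, for t-norms without zero divisors, satisfiability of KBs with lower bounds only reduces to crisp reasoning~\cite{BDP15}.

\item The models built in Proposition~\ref{prop:bin} have one crisp, functional role. So for $\otimes\ne\min$ the four languages $\LL(\{\circ,Q\})$ stay undecidable if roles are required to be crisp. Proposition~\ref{prop:free}, in contrast, does its arithmetic with the degrees of the roles.

\item Products of rationals are needed as degrees only for the constant $\gamma\otimes\gamma$ in Proposition~\ref{prop:free} and Corollary~\ref{cor:neg}. Proposition~\ref{prop:fmp} holds for arbitrary real degrees.

\item Proposition~\ref{prop:fmp} needs witnessed models. Under Product and G\"odel semantics, the assertions $\ub{a:\forall R.A}{0}$ and $\lb{a:\forall R.\neg\neg A}{1}$, a variant of H\'ajek's example~\cite{Hajek}, have a model but no witnessed one.
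\end{itemize}

We leave for future work the exact complexity of the tame sublanguages, and their satisfiability problem over models which are not witnessed.

\begin{thebibliography}{99}

\bibitem{DLHandbook}
F.~Baader, D.~Calvanese, D.~McGuinness, D.~Nardi and P.~F. Patel-Schneider, editors.
\emph{The Description Logic Handbook}. Cambridge University Press, 2003.

\bibitem{BP11}
F.~Baader and R.~Pe\~naloza.
On the undecidability of fuzzy description logics with GCIs and product t-norm.
In \emph{Proceedings of FroCoS 2011}. Springer, 2011.

\bibitem{BGM}
A.~M. Ben-Amram, S.~Genaim and A.~N. Masud.
On the termination of integer loops.
\emph{ACM Transactions on Programming Languages and Systems}, 34(4), 2012.

\bibitem{BGOW}
A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine and J.~Worrell.
Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.

\bibitem{BBS}
F.~Bobillo, F.~Bou and U.~Straccia.
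On the failure of the finite model property in some fuzzy description logics.
\emph{Fuzzy Sets and Systems}, 172(1):1--12, 2011. arXiv:1003.1588.

\bibitem{BCP17}
S.~Borgwardt, M.~Cerami and R.~Pe\~naloza.
The complexity of fuzzy $\mathcal{EL}$ under the \L ukasiewicz t-norm.
\emph{International Journal of Approximate Reasoning}, 91:179--201, 2017.

\bibitem{BDP14}
S.~Borgwardt, F.~Distel and R.~Pe\~naloza.
Decidable G\"odel description logics without the finitely-valued model property.
In \emph{Proceedings of KR 2014}. AAAI Press, 2014.

\bibitem{BDP15}
S.~Borgwardt, F.~Distel and R.~Pe\~naloza.
The limits of decidability in fuzzy description logics with general concept inclusions.
\emph{Artificial Intelligence}, 218:23--55, 2015.

\bibitem{CS13}
M.~Cerami and U.~Straccia.
On the (un)decidability of fuzzy description logics under \L ukasiewicz t-norm.
\emph{Information Sciences}, 227:1--21, 2013.

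\bibitem{Hajek}
P.~H\'ajek.
Making fuzzy description logic more general.
\emph{Fuzzy Sets and Systems}, 154(1):1--15, 2005.

\bibitem{KMP}
E.~P. Klement, R.~Mesiar and E.~Pap.
\emph{Triangular Norms}. Kluwer, 2000.

\bibitem{MS13}
A.~Meier and T.~Schneider.
Generalized satisfiability for the description logic $\ALC$.
\emph{Theoretical Computer Science}, 505:55--73, 2013.

\bibitem{Minsky}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Tarski}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{Vidal}
A.~Vidal.
Undecidability and non-axiomatizability of modal many-valued logics.
\emph{Journal of Symbolic Logic}, 87(4):1576--1605, 2022.

\end{thebibliography}

\end{document}
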